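# LIMITS OF GLOBAL CONVERGENCE FOR NONLINEAR PROGRAMMING WITHOUT CONSTRAINT QUALIFICATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Global convergence theorems for filter methods provide a stationary accumulation point. We prove that, without a constraint qualification, no method can guarantee a limit instead, even on convex problems and at any cost. Our methods may be randomized, may evaluate all derivatives exactly, and may inspect the whole infeasibility measure above any positive tolerance. Stationarity means the approximate KKT condition. Take countably many methods, each of which almost surely has a stationary accumulation point on smooth convex problems with compact feasible set. We construct one problem, with three variables, a linear objective and one convex $C^\infty$ constraint, on which all of them almost surely accumulate at every point of a segment. For error bounds no stronger than a logarithmic one, we show that a family of bounds permits convergent iterates if, and only if, a single bound dominates it. In that case a filter algorithm converges. With four variables and a nonconvex constraint, the global convergence assumption can be dropped: for any countably many methods there is one problem on which, almost surely, none converges to a stationary point.

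**Key words.** Filter methods, nonlinear programming, global convergence, convergence of iterates, error bounds

**AMS subject classifications.** 65K05, 90C25, 90C30, 90C60

## 1. Introduction

Our subject is the behavior of iterative methods on the problem

$$
(P)\qquad \text{minimize } f_0(x)\quad\text{subject to}\quad f_{\mathcal E}(x)=0,\quad f_{\mathcal I}(x)\le 0,
$$

where $x\in\mathbb R^n$ and the functions are continuously differentiable. We write $\Omega$ for the feasible set and $h(x)$ for the Euclidean norm of the vector of constraint violations. A *solution* is a global minimizer.

No constraint qualification is assumed, so a solution need not be a KKT point. We call $\bar x\in\Omega$ *stationary* if it satisfies the approximate KKT condition [2]: there are points $u^k\to\bar x$ and multipliers $\lambda^k$ such that

$$
\nabla f_0(u^k)+\sum_{i\in\mathcal E\cup\mathcal I}\lambda_i^k\nabla f_i(u^k)\to0, \tag{1.1}
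$$

where the inequality multipliers are nonnegative and vanish for constraints inactive at $\bar x$. Local minimizers, KKT points and the AGP points of Martínez and Svaiter [17] are all stationary in this sense.

Filter methods are due to Fletcher and Leyffer [9]. Ribeiro, Karas and Gonzaga [19] separated their convergence analysis from the step computation: any step that avoids the filter and satisfies an efficiency condition leads to a sequence with a stationary accumulation point. They verified the condition for an SQP step under hypotheses that include the Mangasarian–Fromovitz constraint qualification. With other filter rules, Gonzaga, Karas and Vanti [13] obtained stationarity of all qualified accumulation points. The freedom left by [19] raises a natural question. Can some choice of steps, however expensive, make the sequence itself converge?

Positive answers are known under additional hypotheses. Absil, Mahony and Andrews [1] proved convergence of descent methods for analytic functions, and the Kurdyka–Łojasiewicz property gives similar results with constraints; see, for example, [8]. For convex problems with a KKT pair, Rockafellar's proximal method of multipliers converges [20].

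Convex problems without multipliers arise whenever one minimizes over the minimizers of another smooth convex function. For these, Cabot [6] and Solodov [21] gave methods whose distance to a bounded solution set tends to zero. When the solution is not unique, convergence has been obtained under conditions that tie the parameters to the growth of the constraint, such as that of Attouch and Czarnecki [3].

The known negative results in optimization are of two kinds. Examples such as those of Gilbert, Gonzaga and Karas [11] and Bolte and Pauwels [4] show that a particular path or algorithm may oscillate. Oracle lower bounds [7, 15, 18, 22] cover whole classes of algorithms, but limit what can be done in a given number of steps. Neither kind excludes a better method that always converges.

In this paper we exclude such a method, in the information model of Section 2. The results are as follows.

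* On convex $C^\infty$ problems in $\mathbb R^3$, the guarantee of one stationary accumulation point forces a whole segment of accumulation points on some problem. One problem serves for countably many methods (Theorem 4.2).
* Among error bounds no stronger than a logarithmic one, we determine exactly which families allow convergence to be guaranteed (Corollary 4.3).
* On convex problems, convergence to a solution can always be given positive probability, but not a probability bounded away from zero. In two variables it can be guaranteed (Theorem 4.4 and Proposition 4.5).
* On nonconvex $C^\infty$ problems in $\mathbb R^4$, not even a positive probability of converging to a stationary point can be guaranteed (Theorem 5.2).

Several ideas come from computability theory. The closest result we know is due to Gherardi, Marcone and Pauly [10]. They showed that, in dimension at least two, finding a nearest point of a closed set given by an enumeration of its complement is as hard as extracting an accumulation point from a bounded sequence. That result concerns global minimization over general closed sets with approximate data. We treat convex problems, stationary points, exact evaluations and randomization. Waiting for a method to commit itself and then changing the instance goes back to Gold [12], and hiding pieces of a function under a maximum is familiar from [18]. Our probabilistic statements for convex problems parallel those on zero finding in [5]. Section 5 uses a priority argument with folded arcs, in the spirit of Kihara [16].

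Section 2 presents the model and a filter algorithm. Section 3 constructs the degenerate problems, which are applied to the convex case in Section 4 and to the nonconvex case in Section 5.

## 2. The algorithm

In this section we say what a method is and establish what can be guaranteed. We assume throughout:

**H1.** The functions $f_i$ are continuously differentiable.

**H2.** The set $\Omega$ is nonempty and lies in the interior of a given closed cube $X$.

**Methods.** A *method* receives $X$ and a starting point $x^0$. At each time $k$ it holds an iterate $x^k$ and makes one query $(u,\delta)$, with $u\in\mathbb R^n$ and $\delta>0$. The answer consists of

* the values and all existing derivatives of the $f_i$ at $u$, and
* the entire functions $f_0$ and $\max\{h,\delta\}$.

Iterates and queries are arbitrary functions of the earlier answers and of a random seed. We require only that they be random variables for each fixed problem. The iterate may be repeated, which accounts for inner loops and for termination.

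Thus a method may solve globally any relaxed problem with constraint $h(x)\le\delta$, and may restore feasibility to any positive tolerance. It is not given exact operations on $\Omega$ itself, such as the projection onto $\Omega$, but it can test exactly whether a point is feasible.

**Error bounds.** A *modulus* is a nondecreasing function $\omega:[0,\infty)\to[0,\infty)$ with $\omega(s)\to0$ as $s\to0$. The problem *has the error bound* $\omega$ if

$$
\operatorname{dist}(x,\Omega)\le\omega(h(x))\quad\text{for all }x\in X\text{ with }h(x)\text{ small enough.}
$$

A family $\mathcal W$ of moduli is *dominated* if there is a modulus $\bar\omega$ such that each $\omega\in\mathcal W$ satisfies $\omega\le\bar\omega$ near zero. For instance, the Hölder moduli $Cs^\theta$ are dominated by

$$
\omega_{\log}(s)=1/\log(e+1/s).
$$

By compactness every problem has some error bound, but the family of all moduli is not dominated.

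**The selection step.** Let $G\subset X$ be nonempty and compact, $\eta>0$ and $k\in\mathbb N$. For a closed dyadic subcube $C$ of $X$, put

$$
m(G,C)=\min_{x\in G}\{f_0(x)+\operatorname{dist}(x,C)\},
$$

and say that $C$ *passes* if $m(G,C)\le m(G,X)+\eta$. Order the $2^n$ children of each cube once and for all. Starting from $X$, move to the first child that passes, and repeat until $k$ moves have been made or no child passes. Let $\operatorname{Sel}(G,\eta,k)$ be a point attaining $m(G,C)$ for the last cube.

**Lemma 2.1.** *Let $G_k,G\subset X$ be nonempty and compact. Suppose that $\eta_k\to0$ and that the Hausdorff distance $d_H(G_k,G)$ is $o(\eta_k)$. Then $\operatorname{Sel}(G_k,\eta_k,k)$ converges to a minimizer of $f_0$ on $G$.*

*Proof.* Let $S$ be the set of minimizers. For each cube, $m(G_k,C)=m(G,C)+o(\eta_k)$. Moreover, $m(G,C)=m(G,X)$ exactly when $C$ meets $S$. So, for large $k$, a fixed cube passes if and only if it meets $S$. Hence, for every $l$, the first $l$ cubes are eventually independent of $k$ and meet $S$. These cubes shrink to a point of $S$. The selected point is within $\eta_k$ of the last cube, and therefore converges to that point. □

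We insert this step in the general filter algorithm of [19].

**Algorithm 2.2.** *Filter algorithm with selection*

Data: $x^0\in X$, $\alpha\in(0,1)$, a modulus $\bar\omega$, and $F=\emptyset$.

For $k=1,2,\dots$:

1. Choose $\delta_k\in(0,k^{-2}]$ with $\bar\omega(\delta_k)\le k^{-2}$. Let $G_k$ consist of the points with $h\le\delta_k$ in a finite $\delta_k^2$-net of $X$.
2. Set $\bar F=F\cup\{(f_0(x^{k-1})-\alpha h(x^{k-1}),\,(1-\alpha)h(x^{k-1}))\}$.
3. *Step.* If $G_k\neq\emptyset$, compute $w^k=\operatorname{Sel}(G_k,1/k,k)$. Accept it if $f_0(w^k)<\tilde f$ or $h(w^k)<\tilde h$ for each $(\tilde f,\tilde h)\in\bar F$.
4. *Filter update.* If no point is accepted, set $x^k=x^{k-1}$. Otherwise set $x^k=w^k$, and set $F=\bar F$ if $f_0(x^k)\ge f_0(x^{k-1})$.

The step is an exhaustive search. Its only purpose is to show what is possible in principle.

**Theorem 2.3.** *Under H1 and H2, every accumulation point of the sequence generated by Algorithm 2.2 is a solution. If the problem has the error bound $\bar\omega$, the sequence converges.*

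*Proof.* Let $f^*$ be the optimal value. Since $h$ is Lipschitz on $X$, for large $k$ every feasible point is within $\delta_k^2$ of $G_k$. Hence $h(w^k)\to0$ and $\limsup f_0(w^k)\le f^*$, so all accumulation points of $(w^k)$ are solutions. Under the error bound, $d_H(G_k,\Omega)\le k^{-2}$ for large $k$, and $(w^k)$ converges by Lemma 2.1. This proves both claims if infinitely many points are accepted.

Otherwise, let $x$ be the last iterate. A step accepted from a feasible point decreases $f_0$, so all entries of $F$ have $\tilde h>0$. If $h(x)>0$, or if $h(x)=0$ and $f_0(x)>f^*$, then $w^k$ would be accepted for large $k$. Thus $x$ is a solution. □

## 3. A family of degenerate problems

We now build smooth problems whose feasible set is revealed in stages. Let $x=(t,y,z)\in\mathbb R\times\mathbb R^d\times\mathbb R$, with $d\in\{1,2\}$, and let $Y$ be the closed unit ball of $\mathbb R^d$.

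**The data.** Each stage $i\ge1$ supplies three $C^\infty$ functions $p:\mathbb R^d\to\mathbb R$, not necessarily distinct, called *pieces*. Let $g_i$ be the maximum of the pieces of the first $i$ stages, and let $g=\sup_i g_i$. We require that

* $|p(0)|\le1$ and $\|\nabla p\|\le1$ for every piece;
* for each $r\ge1$, the $r$th derivatives of the pieces have a common bound;
* $0\le g_1\le g\le1$ on $Y$.

We also take $\zeta\in(0,1)$, and put $\zeta_i^-=2^{-i}\lfloor2^i\zeta\rfloor$ and $\zeta_i^+=\zeta_i^-+2^{-i}$. The seven *cuts* of stage $i$ are the three functions $p(y)-t$ and

$$
z-\zeta_i^+(1-t),\qquad \zeta_i^-(1-t)-z,\qquad t-1,\qquad \sqrt{1+\|y\|^2}-\sqrt2 .
$$

Every cut satisfies $|\ell(x)|\le2(1+\|x\|)$. All cuts are nonpositive exactly on

$$
\Omega=\{(t,y,z)\mid y\in Y,\ g(y)\le t\le1,\ z=\zeta(1-t)\}. \tag{3.1}
$$

List the cuts as $\ell_1,\ell_2,\dots$ in consecutive blocks, where block $i$ contains all cuts of stages $1,\dots,i$. The indices in block $i$ are at least $i$, and the last one is $j_i=7i(i+1)/2$.

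**The constraint.** Fix a convex $C^\infty$ function $\psi$ with $\psi(s)=0$ for $s\le0$, $\psi(s)>0$ for $s>0$, and $\psi(s)=s-1$ for $s\ge2$. Let $\epsilon_j=2^{-j^2}$, so that $\epsilon_j/\epsilon_{j+1}=2\cdot4^j$. Consider the backward recursion

$$
c_j=c_{j+1}+\epsilon_{j+1}\,\psi\!\left(\frac{\epsilon_j\ell_j-c_{j+1}}{\epsilon_{j+1}}\right). \tag{3.2}
$$

Since $0\le\psi'\le1$, its right side is convex and nondecreasing in $(c_{j+1},\ell_j)$. Also,

$$
\max\{c_{j+1},\,\epsilon_j\ell_j-\epsilon_{j+1}\}\le c_j\le\max\{c_{j+1},\,\epsilon_j\ell_j\}. \tag{3.3}
$$

Start the recursion from $c_{N+1}=0$ and let $N\to\infty$. Each $c_j$ increases to a limit, again denoted by $c_j$. The limits satisfy (3.2), (3.3) and

$$
0\le c_j\le\sup_{l\ge j}\epsilon_l\max\{\ell_l,0\}. \tag{3.4}
$$

With $c=c_1$, our problem is

$$
\text{minimize } t\quad\text{subject to}\quad c(x)\le0 . \tag{3.5}
$$

Here $h=c$. We take $X=[-2,2]^{d+2}$ and $x^0=(1,0,0)$. This point lies in $\Gamma=\{1\}\times Y\times\{0\}$, which is contained in (3.1) for all data.

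**Lemma 3.1.** *The following statements hold.*

(i) *The function $c$ is $C^\infty$, with bounded derivatives of each positive order. It is convex if the pieces are convex.*

(ii) *The feasible set of (3.5) is (3.1), and all derivatives of $c$ vanish on it.*

(iii) *At every point, $\nabla c=\sum_j\mu_j\nabla\ell_j$, where $0\le\mu_j\le\epsilon_j$ and $\mu_j=0$ unless $\ell_j>0$.*

*Proof.* We show by induction on $r\ge1$ that the truncated functions satisfy

$$
\|D^rc_j\|\le K_r\,\epsilon_j4^{j(r-1)}, \tag{3.6}
$$

with $K_r$ independent of $j$ and $N$. Differentiate (3.2) $r$ times. The result is $(1-\psi')D^rc_{j+1}+\psi'\epsilon_jD^r\ell_j$, plus terms containing $\psi^{(q)}$ with $2\le q\le r$. Each such term carries the factor $\epsilon_{j+1}^{1-q}$ and $q$ derivatives of $\epsilon_j\ell_j-c_{j+1}$, whose orders are less than $r$ and sum to $r$. By induction it is at most a constant times

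$$
\epsilon_{j+1}^{1-q}\epsilon_j^q4^{j(r-q)}=2^{q-1}\epsilon_j4^{j(r-1)}.
$$

Thus $\|D^rc_j\|\le\|D^rc_{j+1}\|+K\epsilon_j4^{j(r-1)}$, with $K$ depending on $r$. Summing, and using $\epsilon_{j+l}\le\epsilon_j2^{-l^2}$, gives (3.6).

By the Arzelà–Ascoli theorem, the truncations converge with all derivatives on compact sets. Convexity is preserved by (3.2) and by limits. This proves (i).

If all cuts are nonpositive at $x$, backward induction shows that every truncation vanishes at $x$ with all its derivatives, and so does $c$. Conversely, if $c(x)=0$, then all $c_j(x)$ vanish by (3.3), and (3.2) gives $\ell_j(x)\le0$. This proves (ii).

For (iii), iterate $\nabla c_j=(1-\psi')\nabla c_{j+1}+\psi'\epsilon_j\nabla\ell_j$. The remainder tends to zero by (3.6), and $\psi'>0$ requires $\epsilon_j\ell_j>c_{j+1}\ge0$. □

Next we show that late stages cannot be seen above a given level of infeasibility. Two problems *share $i$ stages* if the cuts of their first $i$ stages coincide. Put $\tau_i=\epsilon_{j_i+1}$, and note that $\log(1/\tau_i)=O(i^4)$.

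**Lemma 3.2.** (i) *If two problems share $i\ge3$ stages, they have the same function $\max\{c,\delta\}$ for every $\delta\ge13\cdot4^{-i}$.*

(ii) *If $c(x)\le\tau_i$, then $\operatorname{dist}(x,\Omega)\le7\cdot2^{-i}+2\max_Y(g-g_i)$.*

*Proof.* (i) Fix $x$ and let $\rho=2\cdot4^{-i}(1+\|x\|)$. Suppose that $\ell_j(x)\ge\rho$ for some $j$ in block $i$. By (3.4), $c_{j+1}(x)\le2\epsilon_{j+1}(1+\|x\|)$, so the argument of $\psi$ in (3.2) is at least 2. Then $c_j(x)=\epsilon_j\ell_j(x)-\epsilon_{j+1}$, and $c(x)$ depends only on $\ell_1,\dots,\ell_j$.

Otherwise, all cuts of the first $i$ stages are below $\rho$ at $x$. This gives successively

$$
\|y\|\le2+\rho,\qquad |t|\le3+2\rho,\qquad |z|\le4+3\rho .
$$

Hence $\|x\|\le9+6\rho$, which implies $1+\|x\|\le13$ because $i\ge3$. Now (3.4) gives $c(x)\le4^{-i}(1+\|x\|)\le13\cdot4^{-i}$ for both problems.

(ii) Put $\rho=4^{-i}$ and $\beta=\max_Y(g-g_i)$. By (3.3), all cuts in block $i$ are at most $\rho$ at $x$. The projection $y'$ of $y$ onto $Y$ satisfies $\|y-y'\|\le2\rho$, so $g_i(y')-3\rho\le t\le1+\rho$. The projection $t'$ of $t$ onto $[g(y'),1]$ therefore satisfies $|t-t'|\le3\rho+\beta$. Since $|1-t|\le2$, we also have $|z-\zeta(1-t)|\le\rho+2^{1-i}$. Thus the feasible point $(t',y',\zeta(1-t'))$ is within $9\rho+2^{1-i}+2\beta$ of $x$, which proves (ii). □

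**Sequences of moves.** In the applications, the pieces are determined by a sequence $a=(a_1,a_2,\dots)$ of *moves* from a countable set, and those of stage $i$ depend only on $a_1,\dots,a_i$. A *word* is a finite sequence of moves. The space of sequences carries the product of the discrete topologies.

A method that evaluated a feasible point outside $\Gamma$ would learn something about all stages at once. The choice of $\zeta$ prevents this.

**Lemma 3.3.** *Given countably many methods, there is $\zeta\in(0,1)$ with the following property. For each method and each event determined by finitely many iterates, its probability $\mathbb P_a$ on the problem with data $(a,\zeta)$ is continuous in $a$.*

*Proof.* Call a problem a *reference problem* if its sequence is eventually constant and its parameter $\zeta$ is rational. There are countably many of these, and for every $i$, each problem shares $i$ stages with one of them.

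Consider a query point $(t,y,z)$ of one of the methods, at a fixed time, on a reference problem. The events $\{t\ne1,\ z=\zeta(1-t)\}$ are disjoint for different $\zeta$, so only countably many have positive probability. Choose $\zeta$ so that these events are null for all methods, times and reference problems, and fix a seed outside their union.

We claim that, for every $a$ and $k$, there is $i$ such that all problems sharing $i$ stages with $(a,\zeta)$ produce the same first $k$ answers. This is trivial for $k=0$. If it holds for $k$, the next query $(u,\delta)$ is common to these problems, and so is also made on a reference problem. By the choice of the seed and (3.1), either $u\in\Gamma$ or $c(u)>0$.

In the first case, $c$ and its derivatives vanish at $u$ for all data. In the second, they are determined by $\max\{c,c(u)/2\}$. In both cases, Lemma 3.2(i) shows that the whole answer is common to all problems sharing sufficiently many stages. This proves the claim.

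Hence each iterate is, almost surely, a locally constant function of $a$. Dominated convergence completes the proof. □

From now on $\zeta$ is chosen by this lemma, and the iterates are written $x^k=(t^k,y^k,z^k)$. For an open set $U\subset\mathbb R^d$, define the event

$$
A(U,k)=\{y^l\notin U\text{ for all }l\ge k\}.
$$

Its probability is an infimum of continuous functions of $a$. Therefore:

$$
\begin{gathered}\text{if }\mathbb P_a(A(U,k))<\lambda,\text{ then the same holds for all sequences}\\ \text{that begin with a sufficiently long initial word of }a.\end{gathered} \tag{3.7}
$$

## 4. Convex problems

Let $\mathcal C$ be the class of problems in $\mathbb R^3$ with objective $t$, one convex $C^\infty$ inequality constraint, and a feasible set that contains $x^0=(1,0,0)$ and lies in the interior of $[-2,2]^3$.

Take $d=1$, so that $Y=[-1,1]$. A move is a closed interval $I_i\subset Y$ with rational endpoints, possibly a single point. Starting from $g_0=0$, define

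$$
v_i=\max_{I_i}g_{i-1},\qquad g_i(y)=\max\{g_{i-1}(y),\ v_i+10^{-i}\operatorname{dist}(y,I_i)\}. \tag{4.1}
$$

The new term is the maximum of three affine pieces, and $0\le g\le2/9$ on $Y$. By Lemma 3.1, every sequence of moves gives a problem in $\mathcal C$, with derivative bounds independent of the sequence.

**Lemma 4.1.** *For these problems, the following statements hold.*

(i) *Every stationary point is a solution.*

(ii) *If $I_l\subset I_i$ for all $l>i$, then $v_i\le g\le v_i+10^{-i}|I_i|/9$ on $I_i$, and every solution satisfies $\operatorname{dist}(y,I_i)\le|I_i|/9$.*

(iii) *If $I_i=Y$ and $h(x)\le\tau_i$, then $\operatorname{dist}(x,\Omega)\le8\cdot2^{-i}$.*

(iv) *If the moves are eventually equal to a point $\{q\}$, then the solution is unique, it has $y=q$, and the problem has the error bound $\omega_{\log}$.*

*Proof.* Let $\bar x$ and $u^k$ satisfy (1.1), and let $x\in\Omega$. Convexity gives $\nabla c(u^k)^T(x-u^k)\le-c(u^k)\le0$. Multiplying (1.1) by $x-u^k$ then yields $\nabla f_0^T(x-\bar x)\ge0$, which proves (i).

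For (ii), note that $g_i=v_i$ on $I_i$, and that stage $l>i$ raises the maximum over $I_i$ by at most $10^{-l}|I_i|$. The claim on solutions follows from $g\ge v_i+10^{-i}\operatorname{dist}(\cdot,I_i)$. Statement (iii) follows from (ii) and Lemma 3.2(ii).

In (iv), the claims on the solution follow from (ii). Moreover, $g=g_i$ for large $i$. Thus, for large $i$ and $\tau_{i+1}<h(x)\le\tau_i$,

$$
\operatorname{dist}(x,\Omega)\le8\cdot2^{-i}\le\omega_{\log}(\tau_{i+1})\le\omega_{\log}(h(x)), \tag{4.2}
$$

because $\log(1/\tau_{i+1})=O(i^4)$. □

We come to the main result. Call a method *globally convergent* if, on every problem in $\mathcal C$ with the error bound $\omega_{\log}$, it almost surely has at least one stationary accumulation point. This asks for the conclusion of [19, Theorem 2.5] on a small class of convex problems. Algorithm 2.2 is an example.

**Theorem 4.2.** *Let $M_1,M_2,\dots$ be globally convergent methods. There is a problem in $\mathcal C$ whose solution set is a segment of length 2 and on which, almost surely, every solution is an accumulation point of every $M_j$.*

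*Moreover, if $\mathcal W$ is a family of moduli $\omega\ge\omega_{\log}$ that is not dominated, the problem can be chosen to have an error bound in $\mathcal W$.*

*Proof.* The family of all moduli $\omega\ge\omega_{\log}$ is not dominated, so it suffices to prove the stronger statement. Enumerate the rationals of $Y$ as $q_1,q_2,\dots$. Write $\xi(v,q)=(v,q,\zeta(1-v))$, and let $v(a)$ be the optimal value for the sequence $a$.

*Attracting one method to one point.* Fix a method, a rational $q\in Y$, an integer $r\ge1$, and a word $\sigma$ of length $i\ge r$ ending with $Y$. We claim that $\sigma$ has an extension, also ending with $Y$, all of whose continuations $a$ satisfy

$$
\mathbb P_a\big(\|x^k-\xi(v(a),q)\|<2/r\ \text{ for some }k\ge r\big)>1-1/r. \tag{4.3}
$$

Continue $\sigma$ by repeating $\{q\}$ forever. By Lemma 4.1, the resulting problem has the error bound $\omega_{\log}$, and its only stationary point is $\xi(v_i,q)$. The method almost surely accumulates there. So, for some $K$, with probability greater than $1-1/r$, one of $x^r,\dots,x^K$ is at distance less than $1/r$ from $\xi(v_i,q)$.

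By Lemma 3.3, this remains true for all sequences sharing a long enough initial word with this one. Take such a word extending $\sigma$, and append $Y$. For every continuation $a$, Lemma 4.1(ii) gives $0\le v(a)-v_i\le10^{-i}$, and (4.3) follows.

Applying the claim $r^2$ times, we obtain an extension $T_r(\sigma)$, ending with $Y$, that enforces (4.3) for all of $M_1,\dots,M_r$ and $q_1,\dots,q_r$.

*The schedule.* Let $n_1=1$, and let $\Sigma_1$ contain only the word $(Y)$. Given a finite set $\Sigma_r$ of words of length $n_r$, choose $n_{r+1}>n_r$ at least as large as the lengths of all $T_r(\sigma)$, $\sigma\in\Sigma_r$. Let $\Sigma_{r+1}$ consist of the words $\sigma$ and $T_r(\sigma)$, padded with copies of $Y$ to length $n_{r+1}$.

Each set $R\subset\mathbb N$ now defines a sequence: in round $r$, apply $T_r$ and pad if $r\in R$, and only pad if $r\notin R$. The numbers $n_r$ do not depend on $R$.

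For $\omega\in\mathcal W$, let

$$
R(\omega)=\{r\mid\omega(\tau_{n_{r+1}})\ge8\cdot2^{-n_r}\}.
$$

If all these sets were finite, $\mathcal W$ would be dominated by a modulus equal to $8\cdot2^{-n_r}$ on each interval $(\tau_{n_{r+2}},\tau_{n_{r+1}}]$. Hence we can fix $\omega\in\mathcal W$ for which $R=R(\omega)$ is infinite. Let $a$ be the sequence defined by $R$.

*The accumulation points.* The move $Y$ occurs infinitely often, so $g$ is constant on $Y$ by Lemma 4.1(ii). The solution set is therefore $\{\xi(v(a),q)\mid q\in Y\}$. For each method and each rational $q$, (4.3) holds for all large $r\in R$. The probabilities tend to one, so almost surely infinitely many of these events occur, and $\xi(v(a),q)$ is an accumulation point. Since the set of accumulation points is closed, it almost surely contains the whole segment.

*The error bound.* Let $\tau_{i+1}<h(x)\le\tau_i$, with $i$ large and $n_r\le i<n_{r+1}$. If $r\notin R$, then $I_i=Y$, so (4.2) holds and $\operatorname{dist}(x,\Omega)\le\omega(h(x))$. If $r\in R$, Lemma 4.1(iii) at the index $n_r$ gives

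$$
\operatorname{dist}(x,\Omega)\le8\cdot2^{-n_r}\le\omega(\tau_{n_{r+1}})\le\omega(h(x)).\qquad\square
$$

Together with Theorem 2.3, this identifies the error bound assumptions under which convergence can be guaranteed.

**Corollary 4.3.** *For a nonempty family $\mathcal W$ of moduli $\omega\ge\omega_{\log}$, the following are equivalent.*

(a) *The family $\mathcal W$ is dominated.*

(b) *Some deterministic method converges to a solution on every problem that satisfies H1 and H2 and has an error bound in $\mathcal W$.*

(c) *Some method converges almost surely to a stationary point on every problem in $\mathcal C$ that has an error bound in $\mathcal W$.*

*Proof.* Theorem 2.3 shows that (a) implies (b), which implies (c). A method as in (c) is globally convergent, since the error bound $\omega_{\log}$ implies each bound in $\mathcal W$. If (a) failed, Theorem 4.2 would contradict (c). □

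**Remarks.** In (3.5), the feasible set is the set of minimizers of $c$. So Theorem 4.2 also applies to minimizing a linear function over the minimizers of a smooth convex function.

The theorem covers methods that solve penalty or augmented Lagrangian subproblems exactly. Such a subproblem minimizes $f_0+\varphi(c)$, with $\varphi$ convex and nondecreasing, possibly with a proximal term $\|x-u\|^2/(2\mu)$. Since $\nabla c=0$ on $\Omega$, a feasible minimizer can occur only in the proximal case, at $u-\mu\nabla f_0$, and one evaluation tests this point. The infeasible minimizers are exactly the points that, for some $\delta>0$, have $c>\delta$ and solve the subproblem with $\max\{c,\delta\}$ in place of $c$. Finitely many queries therefore suffice.

A method could give up global convergence and aim only at a fixed probability of success. This does not help.

**Theorem 4.4.** *For every method and every $p>0$, there is a problem in $\mathcal C$ on which the probability of converging to a stationary point is less than $p$.*

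*Proof.* For a nondegenerate move $J$, let $J^*$ be the open interval with the same center and twice the length. Fix nondegenerate moves $J_1,J_2$, depending only on $J$, such that $J_1^*$ and $J_2^*$ lie in $J$ at positive distance from each other.

We maintain a word $\sigma$, an interval $J$ and numbers $k,\lambda$. A continuation of $\sigma$ is *admissible* if its further moves lie in $J$. The invariant is

$$
\mathbb P_a(A(J^*,k))\ge\lambda\quad\text{for all admissible }a.
$$

Start with the empty word, $J=Y$ and $k=\lambda=0$. In each round, increase $k$ by one, append $J$ to $\sigma$, and treat $b=1,2$ in turn.

* If $\mathbb P_a(A(J_b^*,k))\ge\lambda+p/3$ for all admissible $a$, replace $J$ by $J_b$, increase $\lambda$ by $p/3$, and end the round.
* Otherwise, use (3.7) to extend $\sigma$ admissibly so that $\mathbb P_a(A(J_b^*,k))<\lambda+p/3$ for all continuations.

The invariant is preserved. Since $\lambda\le1$, the first case occurs finitely often, so $J$ and $\lambda$ are eventually constant.

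Let $a$ be the resulting sequence, and let $S$ be the event of convergence to a stationary point. By Lemma 4.1, stationary points have $y\in J^*$. Hence $S$ is disjoint from $A(J^*,k)$, which is contained in $A(J_b^*,k)$. It follows that $\mathbb P_a(S\cap A(J_b^*,k))<p/3$ for $b=1,2$ and all large $k$. A convergent sequence eventually avoids $J_1^*$ or eventually avoids $J_2^*$. Therefore $\mathbb P_a(S)\le2p/3$. □

We close the section by showing that probability zero cannot be reached with convex problems, and that three variables are needed.

**Proposition 4.5.** *Consider convex problems satisfying H1 and H2.*

(i) *Some method converges to a solution with positive probability on each of them.*

(ii) *For $n=2$, some deterministic method converges to a solution on each of them.*

*Proof.* The convex sets $\Omega_k=\{x\in X\mid h(x)\le1/k\}$ are available to a method and decrease to $\Omega$.

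(i) Draw a set $N$ of coordinates and a vector $q\in\mathbb Q^N$, giving every pair positive probability. Let $x^k$ minimize $f_0(x)+\|x_N-q\|$ on $\Omega_k$. Some set $N$, possibly empty, parametrizes the affine hull of the solution set. By convexity, for some rational $q$ exactly one solution has $x_N=q$. For this pair, that solution is the only minimizer of the modified objective on $\Omega$, and $(x^k)$ converges to it.

(ii) Let $G_k$ be the set of feasible points in a finite $k^{-2}$-net of $X$. If $G_k$ is not contained in a line, take $x^k=\operatorname{Sel}(G_k,1/k,k)$. Otherwise, choose a line $L_k$ minimizing $\beta_k=\max_{\Omega_k}\operatorname{dist}(\cdot,L_k)$, and let $x^k$ be the projection onto $\Omega_k$ of

$$
w^k=\operatorname{Sel}\big(L_k\cap X,\ \sqrt{\beta_k}+1/k,\ k\big).
$$

If $\Omega$ contains a disk, shrinking this disk toward any feasible point shows that $d_H(G_k,\Omega)=O(k^{-2})$. The first rule is then eventually used, and Lemma 2.1 applies.

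If not, the second rule is always used and $\beta_k\to0$. The claim is clear when $\Omega$ is a point. Otherwise $\Omega$ is a segment of a line $L$. Its endpoints are within $\beta_k$ of $L_k$, and $L$ meets the interior of $X$, so $d_H(L_k\cap X,L\cap X)=O(\beta_k)$. By Lemma 2.1, $w^k$ converges to a minimizer of $f_0$ on $L\cap X$. Then $x^k$ converges to the projection of this point onto $\Omega$, which is a solution because $f_0$ is convex on $L$. □

## 5. Nonconvex problems

In the proof of Theorem 4.4, the interval $J$ could be reduced only finitely often. If it shrank to a point, the solution would be unique and Algorithm 2.2 would converge. In the plane, a disk can be made thinner infinitely often while remaining long. We use this with $d=2$.

**A tree of disks.** We build a countable rooted tree. A node $\nu$ of depth $l$ carries a $C^\infty$ diffeomorphism $\Psi_\nu$ of $\mathbb R^2$, and with it

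$$
D_\nu=\{y\mid\|\Psi_\nu(y)\|\le2^{-l-1}\},\qquad B_\nu(y)=\theta\big(\|\Psi_\nu(y)\|-2^{-l-1}\big),
$$

where $\theta(s)=e^{-1/s}$ for $s>0$ and $\theta(s)=0$ otherwise. The root has depth zero and carries the identity. The diffeomorphism of a child of $\nu$ agrees with $\Psi_\nu$ outside $D_\nu$, so its disk lies in the interior of $D_\nu$. Each $B_\nu$ takes values in $[0,1]$ and has bounded derivatives of every order.

An *arc* is a smoothly embedded compact interval. We choose the children so that:

$$
\begin{gathered}\text{for every arc }\gamma\subset\operatorname{int}D_\nu\text{ and open }U\supset\gamma,\\ \text{some child }\nu'\text{ has }\gamma\subset\operatorname{int}D_{\nu'}\text{ and }D_{\nu'}\subset U.\end{gathered} \tag{5.1}
$$

To see that this is possible, enclose $\gamma$ in a thin smooth closed disk. By the disk theorem [14, Chapter 8, Section 3], any two smoothly embedded closed disks in a connected open subset of the plane are carried onto each other by a diffeomorphism compactly supported in that subset. Carry the thin disk onto $\{\|\Psi_\nu\|\le2^{-l-2}\}$ within $\operatorname{int}D_\nu$, and compose with $\Psi_\nu$. Countably many children suffice, because by compactness $\gamma$ and $U$ can be replaced by finite unions of closed and of open rational squares, respectively.

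**The pieces.** A move is now a node $\nu_i$. We count each node among its own descendants. A *visit* to a node $\nu$ is a maximal run of consecutive stages whose moves are descendants of $\nu$. It is determined by its first stage $s\ge1$ and the depth $l$ of $\nu$. Give it the weight

$$
w=2^{-s-l-2}\big/\big(1+\|B_\nu\|_{C^{s+l}}\big).
$$

The visit contributes $0$ before it begins, $wB_\nu$ while it lasts, and the constant $w$ afterwards. Let $g_i$ be the sum of all contributions at stage $i$, and take all three pieces equal to $g_i$.

These functions increase with $i$ on all of $\mathbb R^2$ and satisfy the requirements of Section 3. They converge in every $C^r$ norm to

$$
g=\text{constant}+\sum_{\text{infinite visits}}wB_\nu .
$$

**Lemma 5.1.** *If all but finitely many moves are descendants of $\nu$, then every stationary point $(\bar t,\bar y,\bar z)$ of (3.5) has $\bar y\in D_\nu$.*

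*Proof.* The nodes with infinite visits form a chain containing the root and $\nu$. Given $y\notin D_\nu$, let $\nu'$ be the first node of the chain with $y\notin D_{\nu'}$. The earlier nodes contribute nothing to $\nabla g(y)$, and the diffeomorphisms of the later ones equal $\Psi_{\nu'}$ near $y$. So $\nabla g(y)$ is a positive multiple of $\nabla\|\Psi_{\nu'}\|(y)\neq0$. If $\|y\|=1$, it is a positive multiple of $y$.

Now let $u^k=(t_k,y_k,z_k)$ satisfy (1.1). By Lemma 3.1(iii), $\nabla f_0$ plus a nonnegative combination of gradients of cuts violated at $u^k$ tends to zero. Let $\Lambda_k$ be the total coefficient of the cuts $g_i(y)-t$. Along the direction $(1,0,-\zeta)$, the objective has derivative $1$, these cuts have derivative $-1$, and all other cuts have nonnegative derivative. Hence $\liminf\Lambda_k\ge1$.

If $g_{i_k}(y_k)>t_k$ along a subsequence, then $\nabla g_{i_k}(y_k)\to\nabla g(\bar y)$. It suffices to check two cases. If $i_k\to\infty$, this follows from $C^1$ convergence. If $i_k=i$ is constant, then $g_i(\bar y)\ge\bar t\ge g(\bar y)$, so the nonnegative function $g-g_i$ has a minimum at $\bar y$ and the two gradients agree.

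Dividing the $y$-component of the combination by $\Lambda_k$, we obtain

$$
\nabla g(\bar y)+\kappa_ky_k\to0,
$$

where $\kappa_k\ge0$, and $\kappa_k=0$ unless $\|y_k\|>1$. This is impossible if $\|\bar y\|=1$. Thus $\nabla g(\bar y)=0$, and so $\bar y\in D_\nu$. □

**Folded arcs.** Relative to positive numbers $r_1,r_2,\dots$, every arc has *rank* $0$, and an arc has *rank* $i$ if it contains two subarcs of rank $i-1$ at distance greater than $r_i$. An arc of rank $i$ also has all lower ranks, and rank is preserved by small uniform perturbations of the parametrization.

Suppose that an open set contains an arc of rank $i-1$. Two close parallel copies of it, joined smoothly at one end, form an arc in the same open set. This arc has rank $i$ once $r_i$ is chosen small enough, with $r_1,\dots,r_{i-1}$ unchanged. We call this operation *folding*.

**Theorem 5.2.** *Given countably many methods, there is a problem in $\mathbb R^4$, with a linear objective, one $C^\infty$ inequality constraint, a compact feasible set and a feasible starting point, on which each method has probability zero of converging to a stationary point.*

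*Proof.* By running one of the methods at random, each with positive probability, we may assume that there is only one.

We maintain a word $\sigma$, a node $\nu$, an open set $U\supset D_\nu$ and numbers $k,\lambda$. We also maintain a finite list $r_1,\dots,r_m$ and an arc $\gamma\subset\operatorname{int}D_\nu$ of rank $m$. A continuation of $\sigma$ is *admissible* if its further moves are descendants of $\nu$. The invariant is

$$
\mathbb P_a(A(U,k))\ge\lambda\quad\text{for all admissible }a. \tag{5.2}
$$

Start with the empty word and list, the root, any arc inside its disk, $U=\mathbb R^2$ and $k=\lambda=0$.

In each round, increase $k$ by one and append $\nu$ to $\sigma$. Fold $\gamma$ within $\operatorname{int}D_\nu$, extending the list, until it has rank $k$. For each $i\le k$, choose subarcs $\gamma_{i,1},\gamma_{i,2}$ of rank $i-1$, with open neighborhoods $U_{i,1},U_{i,2}\subset D_\nu$ at distance greater than $r_i$. Treat the pairs $(i,b)$ in lexicographic order.

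* If $\mathbb P_a(A(U_{i,b},k))\ge\lambda+1/i$ for all admissible $a$, the index $i$ *acts*. Replace $\gamma$ by $\gamma_{i,b}$, $U$ by $U_{i,b}$, and $\nu$ by a child given by (5.1) for this arc and set. Increase $\lambda$ by $1/i$, discard $r_i,r_{i+1},\dots$, and end the round.
* Otherwise, use (3.7) to extend $\sigma$ admissibly so that all its continuations satisfy

$$
\mathbb P_a(A(U_{i,b},k))<\lambda+1/i. \tag{5.3}
$$

Both cases preserve (5.2). The resulting sequence $a$ is admissible at every moment of the construction. Let $S$ be the event of convergence to a stationary point of its problem.

Fix $i$. Since $\lambda\le1$, each index acts only finitely often. Hence, in all sufficiently late rounds, no index up to $i$ acts, the number $r_i$ is constant, and (5.3) is enforced for $b=1,2$.

Consider such a round, with $\nu,U,\lambda$ as at its beginning. By Lemma 5.1, on $S$ the limit of $(y^l)$ lies in $D_\nu\subset U$. Thus $S$ is disjoint from $A(U,k)$, which is contained in $A(U_{i,b},k)$. By (5.2) and (5.3),

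$$
\mathbb P_a\big(S\cap A(U_{i,b},k)\big)<1/i,\qquad b=1,2 .
$$

A set of diameter at most $r_i$ misses $U_{i,1}$ or $U_{i,2}$. Therefore

$$
\mathbb P_a\big(S\cap\{\operatorname{diam}\{y^l\mid l\ge k\}\le r_i\}\big)<2/i .
$$

As $k\to\infty$, these events increase to $S$, so $\mathbb P_a(S)\le2/i$. Since $i$ is arbitrary, $\mathbb P_a(S)=0$. □

## 6. Conclusions

The theory in [19] leaves the step almost arbitrary and concludes with an accumulation point. We have shown that, without a constraint qualification, conclusions about accumulation points are unavoidable for every method in our model. All accumulation points can be made global solutions. But a method that always has even one stationary accumulation point must oscillate on some smooth convex problem in three variables.

For error bounds no stronger than a logarithmic one, convergence can be guaranteed exactly when a single modulus, however weak, bounds the whole family. Our examples have no Lagrange multipliers, so they do not decide whether the SQP algorithm of [19] has convergent iterates under its own hypotheses.
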